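\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{cite,amsmath,amssymb,algorithm,algorithmic}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}

\title{\LARGE\bf A Distributed Level Drift-Plus-Penalty Algorithm with Optimal
$O(t^{-3/2})$ Rate and Feasibility Time under Coupled Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $N$ agents that minimize a sum of convex costs subject to $p$ coupled
convex inequalities over a time-varying directed network. Wang, Zhu, Ou, and Lu
proved $O(1/\sqrt t)$ rates and finite-time feasibility for this problem. Under
the same hypotheses, we give a level drift-plus-penalty algorithm, L-DPP, whose
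objective error and constraint violation after $t$ rounds are $O(t^{-3/2})$. The
bound has no logarithmic factor, does not depend on $p$, and needs neither
smoothness nor strong convexity. For large $t/p$ it improves to a geometric rate.
The decisions are exactly feasible after $O(\epsilon^{-2/3})$ rounds, where the
Slater margin $\epsilon$ is unknown to the agents. For large $p$, a two-agent
example matches the rate and the feasibility time up to absolute constants,
against all deterministic methods that solve convex local subproblems. Finally,
finite-time feasibility persists without convexity once the margin exceeds a
threshold that is independent of $N$ and grows like $\sqrt{\ln p}$.
\end{abstract}

\section{Introduction}
When the members of a network share bandwidth, power, or computing capacity,
their decisions are tied together by inequalities to which each of them
contributes one term. They must then find a cheap allocation that respects these
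inequalities, using only the links available in each round.

For nonsmooth convex problems on time-varying networks, the saddle-point method
\cite{mateos} and the buffering drift-plus-penalty (B-DPP) algorithm \cite{wang}
converge at the rate $O(1/\sqrt t)$. Rates of order $1/t$ are known with a central
virtual queue \cite{yu}, on fixed networks \cite{wu}, and for the dual error of
strongly convex problems on time-varying digraphs \cite{kim}. The method of
\cite{aybat} attains this order up to a logarithm under smoothness hypotheses.

Exact feasibility is a separate issue. It can be maintained throughout on fixed
networks under further hypotheses \cite{liu}. B-DPP reaches it in finite time from
an arbitrary start. However, its buffer constant $C$ must exceed a threshold that
depends on the Slater margin $\epsilon$, and the bound that determines its
feasibility time contains the term $(2NC/\epsilon)^4$ \cite[Appendix]{wang}.

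This paper strengthens all three conclusions of \cite[Theorem~1]{wang} by means of
a different algorithm, L-DPP. The contributions are the following.
\begin{enumerate}
\item Objective error and constraint violation are $O(t^{-3/2})$, uniformly in
the number $p$ of constraints. Messages contain $p+1$ numbers, and no doubly
stochastic weights are needed.
\item Exact feasibility holds after $O(\epsilon^{-2/3})$ rounds, without
knowledge of $\epsilon$, a Slater point, or a multiplier bound.
\item For large $p$, both orders are optimal among deterministic methods, even
if the agents may minimize arbitrary convex functions over their local sets and
communicate freely.
\item Convexity can be dropped when the margin is large enough. The price is an
objective gap of relative size $O(\sqrt{\ln(4p)}/N)$ when the margin is
proportional to $N$.
\end{enumerate}

The gain over $1/t$ comes from a mismatch of norms. Slater's condition bounds the
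multipliers in $\ell_1$, whereas the constraint values are bounded in $\ell_2$.
The closest earlier work exploits this mismatch in centralized first-order
optimization \cite{bullins,martinez,loginov,ouyang}. In particular,
\cite{martinez,loginov} minimize Euclidean-smooth functions over the $\ell_1$ ball
at the rate $T^{-3}$ up to logarithms, and \cite{loginov} does so with an
accelerated level method centered at Steiner points. We use the same mechanism on
a smoothed dual problem \cite{nesterov}, with the level step of \cite{lan}. To
avoid the logarithms, we center it with a variant of the inscribed ellipsoid
method \cite{tke}. The exponent $2/3$ also governs matrix games
\cite{kornowski,karmarkar}. The geometric part of our bound is the classical
behavior of cutting-plane methods.

Section~\ref{sec:problem} states the problem and Section~\ref{sec:algorithm}
constructs L-DPP. Section~\ref{sec:analysis} gives its guarantees,
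Section~\ref{sec:example} gives the lower bound, and
Section~\ref{sec:conclusion} lists what remains open. The longer proofs are in
the Appendix.

\section{Problem Formulation}\label{sec:problem}
Agent $i\in\mathcal V=\{1,\dots,N\}$ holds a set $X_i\subseteq\R^{d_i}$ and
functions $f_i:X_i\to\R$ and $g_i:X_i\to\R^p$. With $X=X_1\times\dots\times X_N$,
the problem is
\begin{equation}\label{eq:problem}
\begin{array}{cl}
\underset{\x\in X}{\text{minimize}} & f(\x):=\sum_{i=1}^N f_i(x_i)\\[1mm]
\text{subject to} & g(\x):=\sum_{i=1}^N g_i(x_i)\le\zero .
\end{array}
\end{equation}
We write $\|\cdot\|$ for the Euclidean norm and $\Ball$ for its unit ball.
Inequalities, maxima, and positive parts $[\cdot]_+$ of vectors are taken
componentwise.

\begin{assumption}\label{asm:problem}
There are $F,G,\epsilon>0$ such that:
\begin{enumerate}
\item Each $X_i$ is compact and convex, and $f_i$ and the components of $g_i$ are
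convex and lower semicontinuous.
\item $\|g_i(x)\|\le F$ and $|f_i(x)-f_i(x')|\le G$ for all $x,x'\in X_i$.
\item Some $\hat\x\in X$ satisfies $g(\hat\x)\le-\epsilon\one$.
\end{enumerate}
\end{assumption}

The constants are those of \cite{wang}. Lower semicontinuity, left implicit
there, ensures that the local minimizers exist. Let $\x^*$ be a solution of
\eqref{eq:problem}, let $f^*=f(\x^*)$, and define
\[
\kappa:=NF/\epsilon .
\]
Since $\epsilon\sqrt p\le\|g(\hat\x)\|\le NF$, we have $\kappa\ge\sqrt p\ge1$.

In round $t=1,2,\dots$, agent $i$ hears agent $j$ if $(j,i)\in\mathcal E_t$.

\begin{assumption}[$B$-connectivity]\label{asm:network}
For some integer $B\ge1$, all the graphs
$(\mathcal V,\bigcup_{t=kB+1}^{(k+1)B}\mathcal E_t)$, $k\ge0$, are strongly
connected.
\end{assumption}

Each agent knows its index, the round number, and $N,B,F,G$. These four constants
also enter the buffer threshold of \cite{wang}. Remark~\ref{rmk:gossip} explains
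how to dispense with the indices.

\section{Algorithm Development}\label{sec:algorithm}
Fix an accuracy $\delta\in(0,1/4]$ and a penalty weight $V\ge0$. Put
$\nu=\delta^2/8$ and
\begin{align*}
\Lambda&=\{\lambda\in\R^p:\lambda\ge\zero,\ \one^T\lambda\le1\},\\
\Lambda_1&=\{\lambda\in\Lambda:\one^T\lambda=1\}.
\end{align*}
The basic operation is a \emph{query} at a common point $\lambda\in\Lambda$, in
which each agent computes
\begin{align}
x_i&\in\arg\min_{x\in X_i}\Big\{Vf_i(x)+\frac1{2\delta}
\Big\|\Big[\lambda+\frac{\delta}{F}g_i(x)\Big]_+\Big\|^2\Big\},\label{eq:local}\\
y_i&=\max\{g_i(x_i)/F,\,-\lambda/\delta\},\notag\\
c_i&=Vf_i(x_i)+\tfrac\delta2\|y_i\|^2 .\notag
\end{align}
If $\mu=F\lambda/\delta$ is read as a virtual queue, then \eqref{eq:local}
minimizes the exact drift $\frac12\|[\mu+g_i(x)]_+\|^2-\frac12\|\mu\|^2$ plus a
multiple of $f_i(x)$. No entry of $y_i$ is larger in absolute value than the
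corresponding entry of $g_i(x_i)/F$, so $\|y_i\|\le1$.

The agents then obtain a common pair $(c,y)$ that approximates the average
$(c^{\rm av},y^{\rm av})=\frac1N\sum_i(c_i,y_i)$ from above:
\begin{equation}\label{eq:average}
(c,y)\ge(c^{\rm av},y^{\rm av}),\quad c-c^{\rm av}+\|y-y^{\rm av}\|\le\nu .
\end{equation}
In fact, $N^2B$ rounds give the exact average. Any $NB$ consecutive rounds contain
$N-1$ of the windows in Assumption~\ref{asm:network}. If all holders of a vector
keep forwarding it, each window adds a holder until everyone has it. The agents
perform $N$ such floodings in turn, agent $i$ sending the $i$th partial sum.

The query returns the affine function $\ell(\cdot)=c+\langle\cdot,y\rangle$. It
models the smoothed dual function
\[
q(\lambda)=\frac1N\sum_{i=1}^N\ \min_{\substack{x\in X_i\\ w\ge g_i(x)/F}}
\Big\{Vf_i(x)+\langle\lambda,w\rangle+\frac\delta2\|w\|^2\Big\}.
\]

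\begin{lemma}\label{lem:model}
Under Assumption~\ref{asm:problem}, a query at $\lambda$ satisfies, for all
$\lambda'\in\Lambda$ and $\x\in X$,
\begin{align}
q(\lambda')&\le\ell(\lambda')\le q(\lambda')+\nu+
\frac{\|\lambda'-\lambda\|^2}{2\delta},\label{eq:model}\\
q(\lambda')&\le\frac{Vf(\x)}N+\Big\langle\lambda',\frac{g(\x)}{NF}\Big\rangle
+\frac\delta2 .\label{eq:weak}
\end{align}
\end{lemma}
\begin{proof}
Let $\phi_\lambda(x,w)$ be the $i$th function minimized in $q(\lambda)$.
Minimizing over $w$ first shows that $(x_i,y_i)$ is a minimizer. The domain is
convex and so is $\phi_\lambda-\frac\delta2\|w\|^2$. Hence
$\phi_\lambda(x,w)\ge\phi_\lambda(x_i,y_i)+\frac\delta2\|w-y_i\|^2$, and
\begin{align*}
\phi_{\lambda'}(x,w)-\phi_{\lambda'}(x_i,y_i)
&\ge\tfrac\delta2\|w-y_i\|^2+\langle\lambda'-\lambda,w-y_i\rangle\\
&\ge-\|\lambda'-\lambda\|^2/(2\delta).
\end{align*}
Also $\min\phi_{\lambda'}\le\phi_{\lambda'}(x_i,y_i)=c_i+\langle\lambda',y_i\rangle$.
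Averaging over $i$ and using \eqref{eq:average} gives \eqref{eq:model}. For
\eqref{eq:weak}, take $x$ to be the $i$th block of $\x$ and $w=g_i(x)/F$.
\end{proof}

Algorithm~\ref{alg:level} maximizes $q$ over $D\in\{\Lambda,\Lambda_1\}$. It keeps
a record $(\lambda^\circ,r)$, which is replaced by $(\lambda,\ell(\lambda)-\nu)$
whenever a query at $\lambda$ has $\ell(\lambda)-\nu>r$. By \eqref{eq:model},
\begin{equation}\label{eq:record}
q(\lambda)-\nu\le r\le q(\lambda^\circ)\quad\text{for every queried }\lambda .
\end{equation}

For a polyhedron $P$, let $\Psi(P)$ be the maximum of $\det E$ over $z\in D$ and
symmetric $E\succeq0$ with $z+E\Ball\subseteq P$. A maximizing $z$ is called a
\emph{$D$-center} of $P$. Only the center has to lie in $D$, and the ellipsoid may
extend beyond it. This freedom will remove the dependence on $p$.

The algorithm runs in phases with parameters $(\Delta,\alpha,\gamma)$. Define
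\[
M(\delta)=\min\{\delta^{-2/3},\ p\ln(1/\delta)\}.
\]
If $M(\delta)=\delta^{-2/3}$, let $J=\lceil\log_2(1/\delta)\rceil$ and use the
phases
\begin{equation}\label{eq:phases}
\Delta=2^J\delta,\,2^{J-1}\delta,\dots,\delta,\qquad
\alpha=\gamma=(\delta\Delta)^{1/3}.
\end{equation}
Otherwise use the single phase $(\delta,1,\delta/2)$. In both cases $\alpha\le1$.
All agents break ties by the same rule, so they generate the same query points.

\begin{algorithm}[t]
\caption{$\mathrm{Level}(D,V,\delta)$, run by every agent}\label{alg:level}
\begin{algorithmic}[1]
\STATE Set $r=-\infty$ and query a point of $D$.
\FOR{each phase $(\Delta,\alpha,\gamma)$}
\STATE Set $K=D$ and $P=\{\lambda\in\R^p:\lambda\ge-\gamma\one\}$.
\LOOP
\STATE Set $u=\lambda^\circ$ and let $z$ be a $D$-center of $P$.
\STATE Query $(1-\alpha)u+\alpha z$, obtaining $\ell$.
\STATE Replace $K$ by $\{\lambda\in K:\ell(\lambda)\ge r+\Delta\}$. If
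$K=\emptyset$, end the phase.
\STATE Let $z'$ be the projection of $z$ onto $K$.
\IF{$\|z'-z\|\ge\gamma$}
\STATE (\emph{Cut}) Add $\langle z'-z,\lambda-z\rangle\ge0$ to $P$.
\ELSE
\STATE (\emph{Ascent}) Query $(1-\alpha)u+\alpha z'$.
\ENDIF
\ENDLOOP
\ENDFOR
\STATE Index the queries by $k$. Find convex weights $\pi_k$ minimizing
$\max_{\lambda\in D}\sum_k\pi_k\ell^k(\lambda)$.
\STATE Return $\bar x_i=\sum_k\pi_kx_i^k$ and $\bar y=\sum_k\pi_ky^k$.
\end{algorithmic}
\end{algorithm}

It remains to enforce feasibility without knowing $\epsilon$. Whereas B-DPP
prescribes its buffer, L-DPP computes one. Algorithm~\ref{alg:epoch} first looks
for a point with a certified margin $s$. It then optimizes with the weight
$V=s/G$, and cancels any remaining violation by mixing the two points.

\begin{algorithm}[t]
\caption{One epoch of L-DPP with accuracy $\delta$}\label{alg:epoch}
\begin{algorithmic}[1]
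\STATE Compute $(\x',y')=\mathrm{Level}(\Lambda_1,0,\delta)$ and
$s=-\max_jy'_j$.
\STATE If $s\le0$, return $\x'$.
\STATE Compute $(\x'',y'')=\mathrm{Level}(\Lambda,s/G,\delta)$ and
$v=[\max_jy''_j]_+$.
\STATE Return $(s\x''+v\x')/(s+v)$.
\end{algorithmic}
\end{algorithm}

L-DPP starts from any $\x_0\in X$ and runs epochs $n=1,2,4,\dots$. Epoch $n$ is
allotted $256nN^2B$ rounds and uses the accuracy
\[
\delta=\omega(n):=\min\{n^{-3/2},\ e^{-n/p}\}.
\]
It is left idle if $\omega(n)>1/4$. At the end of the allotted rounds, all agents
adopt the returned decisions simultaneously. We denote by $\x_t$ the decisions in
force after round $t$.

\begin{remark}\label{rmk:gossip}
Suppose that doubly stochastic weights with positive entries at least $a$ are
available, as in \cite{wang}. Then \eqref{eq:average} can be met without indices.
Normalize $f_i(x_{i,0})=0$. Since $VG\le1$ in both calls, $\|(c_i,y_i)\|\le2$.
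Under mixing, the sum of squared deviations from the average never increases, and
it shrinks by the factor $1-a/(2N^2)$ in each window \cite{nedic}. After mixing,
$NB$ rounds of componentwise maximization give a common vector that dominates the
average. Its squared distance from the average is at most that sum. A query then
takes $O(a^{-1}N^2B\ln(N/\delta))$ rounds.
\end{remark}

\begin{remark}
L-DPP needs more local memory and arithmetic than B-DPP. An agent stores the
queries of the current epoch, and it solves a log-determinant program and a
projection problem in each pass through the loop. Our bounds count rounds and
local subproblems, and they assume exact local computation.
\end{remark}

\section{Convergence Analysis}\label{sec:analysis}
The main result bounds the objective error, the constraint violation, and the
time needed to become feasible.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{asm:problem} and~\ref{asm:network} hold, and put
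$\tau=1024N^2B$. For every $t\ge1$, L-DPP satisfies $\x_t\in X$ and
\begin{align}
f(\x_t)-f^*&\le4\kappa NG\min\big\{(\tau/t)^{3/2},e^{-t/(p\tau)}\big\},
\label{eq:objective}\\
g(\x_t)&\le4NF\min\big\{(\tau/t)^{3/2},e^{-t/(p\tau)}\big\}\one .
\label{eq:violation}
\end{align}
Moreover, with $t_1=\tau\min\{(4\kappa)^{2/3},\,p\ln(4\kappa)\}$,
\begin{equation}\label{eq:feasible}
g(\x_t)\le\zero\qquad\text{for all }t\ge t_1 .
\end{equation}
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:main}.
\end{proof}

Table~\ref{tab:compare} places Theorem~\ref{thm:main} among the results for
time-varying networks. In B-DPP, a buffer large enough for feasibility inflates
the objective bound. Here all three conclusions hold for one run, with no buffer
to choose. For $t\ge t_1$ the left side of \eqref{eq:objective} is nonnegative, so
the bound controls the absolute error.

\begin{table*}[t]
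\centering
\caption{Guarantees after $t$ rounds on time-varying networks}\label{tab:compare}
\begin{tabular}{|l|c|c|c|c|c|}
\hline
&\cite{mateos}&\cite{aybat}&\cite{kim}&B-DPP \cite{wang}&L-DPP\\\hline
Extra requirement&Slater point&smoothness&strong convexity&
$\epsilon$ known (for feasibility)&indices, or Remark~\ref{rmk:gossip}\\\hline
Rate&$O(t^{-1/2})$&$O(t^{-1}\ln t)$&$O(t^{-1})$, dual&$O(t^{-1/2})$&
$O(t^{-3/2})$\\\hline
Feasibility&asymptotic&asymptotic&asymptotic&finite time&
$O(\epsilon^{-2/3})$ rounds\\\hline
\end{tabular}
\end{table*}

We next remove convexity, which admits integer decisions. Let
$Y_i=\{(f_i(x),g_i(x)):x\in X_i\}$. The \emph{relaxation} of \eqref{eq:problem}
minimizes $\sum_iu_i$ subject to $\sum_iv_i\le\zero$ and
$(u_i,v_i)\in\operatorname{conv}Y_i$. Any Slater margin of \eqref{eq:problem} is
also one of the relaxation. Put $C_p=5\sqrt{2\ln(4p)}$.

\begin{theorem}\label{thm:nonconvex}
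Let the $X_i$ be compact and the $f_i,g_i$ continuous, with the bounds $F,G$ but
no convexity. Let Assumption~\ref{asm:network} hold, and let the relaxation have
a Slater margin $\epsilon\ge8C_pF$. For any $0<\delta\le1/(12\kappa)$, the agents
can find in $O(N^2B(M(\delta)+\ln N))$ rounds a point $\x\in X$ with
\[
g(\x)\le\zero,\qquad f(\x)-f^*\le\kappa NG\,(4C_p/N+13\delta).
\]
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:nonconvex}.
\end{proof}

\begin{remark}
In Theorem~\ref{thm:nonconvex} the local subproblems are posed over
$\operatorname{conv}Y_i$. Since $\kappa\le N/8$, the choice $\delta=1/(2N)$ is
always admissible. The mixed-integer methods \cite{vujanic,falsone,camisa} tighten
the constraints by $p$ times a per-agent quantity, which is of order $pF$ in the
worst case. We need only $O(F\sqrt{\ln(4p)})$. Some margin of order $F$ is
necessary. If $X_1=\{-1,1\}$, $g_1(x)=F(2x-1,-2x-1)/\sqrt{10}$, and the other
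$g_i$ vanish, then the relaxation has margin $F/\sqrt{10}$ but \eqref{eq:problem}
is infeasible.
\end{remark}

\section{Worst-Case Example}\label{sec:example}
In place of simulations, we show by an example that Theorem~\ref{thm:main} is
sharp. Consider deterministic methods that know $f_i,g_i,F,G,\epsilon$ and may
communicate and compute without limit, but learn about the sets $X_i$ only through
\emph{calls}. A call names an agent $i$ and any convex
$\varphi:\R^{d_i}\to\R$, and it returns a minimizer of $\varphi$ over $X_i$.
Projections, proximal steps, augmented Lagrangian steps, the update of B-DPP, and
\eqref{eq:local} are all calls.

\begin{theorem}\label{thm:lower}
Let $N=2$ and $F,G,\epsilon>0$. Let $k\ge0$ be an integer, put $d=3(k+1)$, and
suppose $2d\le p\le\kappa^2/64$. For every method making at most $k$ calls, there
are an instance satisfying Assumption~\ref{asm:problem}, with affine $f_i,g_i$,
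and valid answers to the calls, such that the output $\x$ is infeasible or
\[
f(\x)-f^*\ge\frac{\kappa NG}{32\,d^{3/2}} .
\]
If $d<(\kappa/16)^{2/3}$, the output is infeasible.
\end{theorem}

The instance splits a chain of equations between the two agents, as in
\cite{arjevani,woodworth}. Let $b_1,\dots,b_d$ be an orthonormal basis of $\R^d$,
write $u^j=\langle b_j,u\rangle$, and put $\rho=F/(4\sqrt d)$. Define
\begin{align*}
L_1&=\{u:u^1=\rho,\ u^j=u^{j+1}\text{ for even }j<d\},\\
L_2&=\{v:v^j=v^{j+1}\text{ for odd }j<d\}.
\end{align*}
Agent 1 chooses $(u,\zeta)\in X_1=(L_1\cap\frac F3\Ball)\times[0,2]$, and agent 2
chooses $v\in X_2=L_2\cap\frac F3\Ball$. The functions, which do not depend on the
basis, are $f_1=G\zeta/2$, $f_2=0$, and
\begin{align*}
g_1&=(u-\epsilon\zeta\one_d,\ -u-\epsilon\zeta\one_d,\ -\epsilon\one_{p-2d}),\\
g_2&=(-v,\ v,\ \zero_{p-2d}).
\end{align*}
Appendix~\ref{app:lower} proves the theorem by choosing the basis in response to
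the calls.

\begin{remark}
Suppose a feasible point with error at most $\theta NG$ is wanted, where
$0<\theta\le1$ and $p\le\kappa^2/64$. Theorem~\ref{thm:lower} forces
\[
k+1\ge\min\big\{\tfrac13(\kappa/(32\theta))^{2/3},\ p/6\big\},
\]
while L-DPP uses $O(\min\{(\kappa/\theta)^{2/3},\,p\ln(4\kappa/\theta)\})$ calls
per agent. For two agents these bounds agree up to absolute constants when
$p\ge(\kappa/\theta)^{2/3}$, and up to one logarithm otherwise. The case
$\theta=1$ is the feasibility time. The lower bound carries over to rounds for
methods that, like B-DPP and L-DPP, make at most one call per agent and round. We
do not claim that the network factor $N^2B$ is optimal.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
Bounded convex data, a Slater point, and $B$-connectivity suffice for an
$O(t^{-3/2})$ rate and for exact feasibility after $O(\epsilon^{-2/3})$ rounds.
No deterministic method based on convex local subproblems improves these orders
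uniformly in $p$. With a large enough margin, feasibility extends to nonconvex
problems. The best dependence on the network and a lower bound for randomized
methods remain open.

\appendix
\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
We bound the number of cuts, then analyze Algorithm~\ref{alg:level}, and then one
epoch. The first lemma adapts the volume reduction of \cite{tke} to centers
confined to $D$.

\begin{lemma}\label{lem:cuts}
Let $P_0=\{\lambda:\lambda\ge-\gamma\one\}$ and
$P_{k+1}=\{\lambda\in P_k:\langle h_k,\lambda-z_k\rangle\ge0\}$, where
$h_k\ne\zero$ and $z_k$ is a $D$-center of $P_k$. If $P_m$ contains a ball of
radius $\gamma$ centered in $D$, then
\[
m\le9p\ln\big(1+1/(p\gamma)\big)\le9/\gamma .
\]
\end{lemma}
\begin{proof}
If $z\in D$ and $z+E\Ball\subseteq P_0$, the $j$th column of $E$ has norm at most
$\gamma$ plus the $j$th entry of $z$. So the maxima defining $\Psi(P_k)$ are
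attained, and the Hadamard and arithmetic--geometric mean inequalities give
$\Psi(P_0)\le(\gamma+1/p)^p$. By hypothesis $\Psi(P_m)\ge\gamma^p$. As
$\ln(9/8)\ge1/9$, it suffices to prove $\Psi(P_{k+1})\le\frac89\Psi(P_k)$.

Affine changes of variables preserve volume ratios and the convexity of $D$. We
may therefore assume that $z_k=\zero$ and that the corresponding optimal ellipsoid
is $\Ball$. Let $z+E\Ball$, with $E\succ0$, be optimal for $P_{k+1}$. We must show
that $\det E\le8/9$.

Take any inequality $\langle h,\lambda\rangle\le b$ defining $P_k$. Then
$b\ge\|h\|$ and $b':=b-\langle h,z\rangle\ge\|Eh\|$. Its slack at the point
$z/2\in D$ is $(b+b')/2$, and
\begin{align*}
\tfrac12(b+b')&\ge\|\tfrac12(I+E)h\|,\\
\tfrac14(b+b')^2&=bb'+\tfrac14\langle h,z\rangle^2\ge h^T(E+\tfrac14zz^T)h .
\end{align*}
So $P_k$ contains the two ellipsoids centered at $z/2$ with matrices
$\frac12(I+E)$ and $(E+\frac14zz^T)^{1/2}$. Both matrices thus have determinant at
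most $1$.

Let $e_1\le\dots\le e_p$ be the eigenvalues of $E$. If $e_1\le1/2$, the first
matrix gives
\[
\det E\le\prod_{j=1}^p\frac{4e_j}{(1+e_j)^2}\le\frac{4e_1}{(1+e_1)^2}\le\frac89 .
\]
Now let $e_1>1/2$. The origin lies on the cutting hyperplane, so it is not
interior to $z+E\Ball$. Hence $\|E^{-1}z\|\ge1$ and $z^TE^{-1}z\ge e_1$. The second
matrix gives
\[
1\ge(1+\tfrac14z^TE^{-1}z)\det E\ge\tfrac98\det E .
\]
\end{proof}

Write $\sigma_D(y)=\max_{\lambda\in D}\langle\lambda,y\rangle$. The primal recovery
below uses the weights $\pi_k$ as an accuracy certificate, in the spirit of
\cite{certificates}.

\begin{lemma}\label{lem:level}
Under Assumption~\ref{asm:problem}, $\mathrm{Level}(D,V,\delta)$ makes at most
$128M(\delta)$ queries. Its output satisfies $\bar\x\in X$,
$g(\bar\x)\le NF\bar y$, and, for all $\x\in X$,
\begin{equation}\label{eq:certificate}
\frac{Vf(\bar\x)}N+\sigma_D(\bar y)\le\frac{Vf(\x)}N+
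\sigma_D\Big(\frac{g(\x)}{NF}\Big)+2\delta .
\end{equation}
\end{lemma}
\begin{proof}
Let $q^*=\max_Dq$, so that $r\le q^*$ by \eqref{eq:record}. The record never
decreases. When a phase ends, $K$ is empty, and therefore
\begin{equation}\label{eq:gap}
q^*\le\max_{\lambda\in D}\min_k\ell^k(\lambda)\le r+\Delta .
\end{equation}

\emph{Cuts.} The inclusion $K+\gamma\Ball\subseteq P$ holds when a phase starts.
At a cut, the projection property gives, for all $\lambda\in K$,
\[
\langle z'-z,\lambda-z\rangle\ge\|z'-z\|^2\ge\gamma\|z'-z\| ,
\]
so the inclusion persists. Since $K\neq\emptyset$ at every cut,
Lemma~\ref{lem:cuts} bounds the number of cuts in each phase.

\emph{The phases \eqref{eq:phases}.} Here $\alpha\gamma^2=\delta\Delta$, and
$\nu\le\alpha\Delta/8$ because $\alpha,\Delta\ge\delta$. Consider a pass through
the loop that starts with record $r_0$ and ends with an ascent at
$\lambda'=(1-\alpha)u+\alpha z'$. The function $\ell$ from its first query
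satisfies $\ell(u)\ge q(u)\ge r_0$ and $\ell(z')\ge r_0+\Delta$, so
$\ell(\lambda')\ge r_0+\alpha\Delta$. The two query points are within
$\alpha\gamma$ of each other. By \eqref{eq:record} and \eqref{eq:model}, the new
record satisfies
\[
r\ge q(\lambda')-\nu\ge\ell(\lambda')-2\nu-\frac{\alpha^2\gamma^2}{2\delta}
\ge r_0+\frac{\alpha\Delta}4 .
\]

Every phase starts with $q^*-r\le2\Delta$. For the first one, $D$ has diameter at
most $\sqrt2$ and $\|y\|\le1+\nu$, so the initial query gives
$q^*-r\le\nu+\sqrt2(1+\nu)\le2\le2\Delta$. For the later ones, use
\eqref{eq:gap}. A phase thus has at most $8/\alpha$ ascents, $9/\alpha$ cuts, and
one final pass, which take at most $26/\alpha$ queries. The total is at most
\[
1+26\,\delta^{-2/3}\sum_{j\ge0}2^{-j/3}\le128\,\delta^{-2/3}.
\]

\emph{The single phase.} Now the query point is $z$, so $r\ge\ell(z)-\nu$ and
$\ell(z')-\ell(z)\ge\delta-\nu$. Hence
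$\|z'-z\|\ge(\delta-\nu)/(1+\nu)\ge\gamma$, and there are no ascents. Since
$\delta\le1/4$, the number of queries is at most
$2+9p\ln(1+2/\delta)\le20p\ln(1/\delta)$.

\emph{The output.} The last phase has $\Delta=\delta$. By \eqref{eq:gap} and the
minimax theorem,
\[
\sum_k\pi_kc^k+\sigma_D(\bar y)=\max_{\lambda\in D}\min_k\ell^k(\lambda)
\le q^*+\delta .
\]
Each query has $c^k\ge Vf(\x^k)/N$ and $y^k\ge g(\x^k)/(NF)$. Convexity and
\eqref{eq:weak} now give all the claims.
\end{proof}

\begin{lemma}\label{lem:epoch}
Under Assumption~\ref{asm:problem}, Algorithm~\ref{alg:epoch} returns $\x\in X$
with $f(\x)-f^*\le4\kappa NG\delta$ and $g(\x)\le2NF\delta\one$. If
$\delta\le1/(4\kappa)$, then $g(\x)\le\zero$.
\end{lemma}
\begin{proof}
Apply \eqref{eq:certificate} to the first call, with the point $\hat\x$. This gives
$s\ge1/\kappa-2\delta$. Also $g(\x')\le-NFs\one\le2NF\delta\one$, which proves the
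violation bound when $s\le0$.

Let $s>0$. Since $g(\x'')\le NFv\one$, convexity gives $g(\x)\le\zero$. Apply
\eqref{eq:certificate} to the second call, with the point $\x^*$, and multiply by
$NG$:
\[
s\,(f(\x'')-f^*)+vNG\le2NG\delta .
\]
As $f(\x')-f^*\le NG$, convexity yields $f(\x)-f^*\le2NG\delta/(s+v)$.

If $\delta\le1/(4\kappa)$, then $s\ge1/(2\kappa)$, and feasibility and the
objective bound follow. Otherwise $f(\x)-f^*\le NG<4\kappa NG\delta$.
\end{proof}

Since $M(\omega(n))\le n$, epoch $n$ makes at most $256n$ queries and fits into
its allotted rounds. It ends at round $256(2n-1)N^2B<n\tau/2$.

\begin{itemize}
\item \emph{Proof of \eqref{eq:objective} and \eqref{eq:violation}:} If
$\omega(t/\tau)>1/4$, both follow from $f-f^*\le NG$ and $g\le NF\one$ on $X$.
Otherwise $t/\tau>1$, and the epoch whose index lies in $(t/\tau,2t/\tau]$ has
ended by round $t$. As $\omega$ is decreasing, the last completed epoch was not
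idle and had accuracy $\delta\le\omega(t/\tau)$. Apply Lemma~\ref{lem:epoch}.
\item \emph{Proof of \eqref{eq:feasible}:} For $t\ge t_1$, that accuracy is at most
$\omega(t_1/\tau)\le1/(4\kappa)$, so Lemma~\ref{lem:epoch} gives
$g(\x_t)\le\zero$.
\end{itemize}

\subsection{Proof of Theorem~\ref{thm:nonconvex}}\label{app:nonconvex}
Banaszczyk's theorem \cite{banaszczyk} states that finitely many vectors of norm
at most $1/5$ have a signed sum in any given convex body of standard Gaussian
measure at least $1/2$. The cube of half-width $\sqrt{2\ln(4p)}$ is such a body.
Thus any $h_1,\dots,h_N\in\R^p$ admit signs with
\begin{equation}\label{eq:signs}
\Big\|\sum_i\pm h_i\Big\|_\infty\le C_p\max_i\|h_i\| .
\end{equation}
Any constant $C_p\ge1$ for which \eqref{eq:signs} holds would serve equally well.
We combine \eqref{eq:signs} with Maurey's sampling argument and the halving idea
of \cite{lsv}. Related selection theorems appear in \cite{bansal,ambrus}.

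\emph{Tightening.} Let $f^{\rm rel}\le f^*$ be the value of the relaxation, and let
$\beta=4C_pF\le\epsilon/2$. Replace each constraint term $v_i$ by
$v_i+\beta\one/N$. Since $\epsilon\sqrt p\le NF$, the resulting convex problem
satisfies Assumption~\ref{asm:problem} with constants $3F/2$, $G$, and
$\epsilon/2$, so $\kappa$ becomes $3\kappa$. Mixing a relaxed solution with the
Slater point, with weight $\beta/\epsilon$ on the latter, shows that its value is
at most $f^{\rm rel}+4C_p\kappa G$. By Lemmas~\ref{lem:level}
and~\ref{lem:epoch}, $O(M(\delta))$ queries produce
$(u_i,v_i)\in\operatorname{conv}Y_i$ with
\[
\sum_iv_i\le-\beta\one,\quad
\sum_iu_i\le f^{\rm rel}+4C_p\kappa G+12\kappa NG\delta .
\]

\emph{Lists.} In the coordinates $(u/G,v/F)$, the set $Y_i$ has diameter at most
$\sqrt5$. Draw $2^m$ independent points of $Y_i$ with expectation $(u_i,v_i)$.
Their average has mean squared error at most $5\cdot2^{-m}$ in these coordinates,
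so some list of $2^m$ points has squared error at most this. Agent $i$ fixes such
a list, where $m$ is the least integer with
$\sqrt5\,2^{-m/2}\le\min\{\delta,1/(2N)\}$. Passing to the list averages changes
$\sum_iu_i$ by at most $NG\delta$, and each entry of $\sum_iv_i$ by at most $F/2$.

\emph{Halving.} Suppose the lists have length $2^l$ with $l\ge1$. Each agent pairs
its points. It signs the $2^{l-1}$ differences one at a time, so that the $v$-part
of each has nonpositive inner product with the $v$-part of the preceding sum. The
$v$-part of the final sum has norm at most $2F\,2^{(l-1)/2}$. The signs split the
list into two halves, whose averages are the old average plus and minus a vector
$(\eta_i,h_i)$ with $\|h_i\|\le F2^{(1-l)/2}$.

The agents flood these $N$ vectors in $N^2B$ rounds and compute common signs
satisfying \eqref{eq:signs}. They reverse all signs if necessary, so that
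$\sum_i\pm\eta_i\le0$. Each agent keeps the half indicated by its sign.

After $m=O(\ln(N/\delta))$ halvings, each list is one point of $Y_i$, which gives
$x_i\in X_i$. The halvings have not increased the cost. In total, each constraint
has increased by at most
\[
F/2+C_pF\sum_{l\ge1}2^{(1-l)/2}\le4C_pF=\beta .
\]
Since $\kappa\ge1$ and $\ln(1/\delta)\le M(\delta)$, the theorem follows.

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
\emph{The instance is admissible.} For every basis,
$\|g_i\|\le\sqrt2F/3+2\epsilon\sqrt p\le F$ on $X_i$, because
$\epsilon\sqrt p\le F/4$. The costs vary by at most $G$. The point
$\rho\sum_jb_j$ lies in $L_1\cap L_2$ and has norm $F/4$. Take $u$ and $v$ equal to
it. Then $\zeta=1$ gives $g=-\epsilon\one$, and $\zeta=0$ gives $f^*=0$.

\emph{Answering a call.} We maintain orthonormal vectors $b_1,\dots,b_m$, starting
from $m=0$, such that all past answers are valid for every completion to a basis.
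Consider a call $(i,\varphi)$. For $i=1$, the variable $\zeta$ ranges over $[0,2]$
in every minimization below and is suppressed.

Append at most one vector so that the equations of $L_i$ link $m+1$ with $m+2$.
They then do not link $m$ with $m+1$. Let
$S=\operatorname{span}\{b_1,\dots,b_m\}$, and let $L'$ consist of the points of $S$
that satisfy the equations of $L_i$ with indices at most $m$. For every
completion, $L'\subseteq L_i$, and the orthogonal projection onto $S$ maps $L_i$
into $L'$.

We answer with a minimizer $x$ of $\varphi$ over $L'\cap\frac F3\Ball$. The affine
space $L'$ contains $\rho\sum_{j\le m}b_j$, an interior point of the ball. By
Lagrange duality, there is $w\in\R^d$ such that $\langle w,\cdot\rangle$ is
constant on $L'$ and $x$ minimizes $\varphi+\langle w,\cdot\rangle$ over
$\frac F3\Ball$. Choose orthonormal $b_{m+1},b_{m+2}\in S^\perp$ so that the
component of $w$ in $S^\perp$ is a multiple of $b_{m+1}-b_{m+2}$.

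For every completion, this component is orthogonal to all points of $L_i$. Hence
$\langle w,\cdot\rangle$ is constant on $L_i$, and $x$ minimizes $\varphi$ over
$X_i$, as required. The call has fixed at most three new vectors.

\emph{The output.} After at most $k$ calls, $m\le d-3$. Let $(u,\zeta,v)$ be the
output, and complete the basis so that $b_d$ is orthogonal to both $u$ and $v$.
Suppose that the output is feasible, which includes membership in $X$.

Put $\xi_j=u^j$ for odd $j$ and $\xi_j=v^j$ for even $j$. Then $\xi_1=\rho$ and
$\xi_d=0$. The equations of $L_1$ and $L_2$ give $|\xi_j-\xi_{j+1}|=|u^j-v^j|$ for
$j<d$. Therefore
\[
\rho\le\sum_{j=1}^d|u^j-v^j|\le\sqrt d\,\|u-v\|\le d\,\|u-v\|_\infty
\le d\epsilon\zeta ,
\]
where $\|\cdot\|_\infty$ refers to the standard coordinates and the last step uses
$g\le\zero$. Thus $\zeta\ge\kappa/(8d^{3/2})$, and
$f-f^*=G\zeta/2\ge\kappa NG/(32d^{3/2})$. If $d<(\kappa/16)^{2/3}$, this forces
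$\zeta>2$, so the output cannot be feasible.

\end{document}
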